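# A Necessary and Sufficient Condition for Restoring Sparse Vectors and Low-Rank Matrices with $\ell_1-\ell_2$ and All Symmetric Concave Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider penalties that are nonnegative, symmetric and concave in the magnitudes of a vector or in the singular values of a matrix. For every such penalty we give a necessary and sufficient null space condition for global minimization to recover all $s$-sparse vectors, or all matrices of rank at most $s$. The main tool is an extremal theorem: among all matrices $X,H$ with prescribed singular values, one explicit spectrum of $X+H$ minimizes all these penalties at once. We obtain closed forms for $\ell_1-\alpha\ell_2$ and for nuclear norms with nondecreasing weights. In contrast with separable penalties, the vector condition does not carry over to matrices. Under a mild strictness assumption, each penalty in the class recovers $s$-sparse signals from noisy data whenever the convex model recovers all of them from exact data. Conversely, $\ell_1-\ell_2$ never recovers uniformly more than one nonzero entry, or one unit of rank, beyond the convex model.

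**Keywords:** $\ell_1-\ell_2$-minimization, Null Space Property, Concave Penalty, Low-Rank Matrix, Singular Value Inequality.

## 1 Introduction

We treat two recovery problems together, over $\mathbb R$ or $\mathbb C$.

- In the *vector case*, the signal $X$ has $n$ entries, and $\sigma(X)$ lists their moduli in nonincreasing order.
- In the *matrix case*, $X$ is $n\times n'$ with $n\le n'$, and $\sigma(X)$ lists its singular values in nonincreasing order.

We call $X$ *$s$-sparse* if $\sigma(X)$ has at most $s$ nonzero entries. Given a linear map $A$, data $y$ and a penalty $R(X)=R(\sigma(X))$, the model is

$$\min_X R(X)\qquad\text{subject to}\qquad \|y-AX\|_2\le\epsilon. \tag{1}$$

It *recovers* $X$ if $X$ is the unique minimizer for $y=AX$ and $\epsilon=0$. The choice $R=\|\cdot\|_1$ is the *convex model*, that is, basis pursuit or nuclear norm minimization.

The $\ell_1-\ell_2$ penalty is intended for problems on which the convex model fails. Its sufficient conditions use restricted isometry and orthogonality constants [7, 18, 20] or, in the work of Xie, Zhang and Xie [19], cumulative coherence. These proofs typically carry an extra term $\|h\|_2$ in the cone inequality for the error $h$, and so ask for more than the convex model needs. This leaves a basic question: exactly when does a nonconvex penalty succeed, and how much does it gain?

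For *separable* concave penalties the exact condition is known. The vector case is due to Gribonval and Nielsen [8]. The matrix case was raised for Schatten quasi-norms by Oymak, Mohan, Fazel and Hassibi [14], and was settled through the concave Mirsky inequality [1, 5, 21]. The matrix condition is the vector condition applied to singular values.

Less is known for *nonseparable* penalties. For vectors and exact data, Tran and Webster [16] proved by majorization that the null space property of basis pursuit is sufficient. Bi and Tang [3] gave a necessary and sufficient condition for $\ell_1-\ell_2$ in the vector case. For matrices, nonseparable penalties are widely used, including the nuclear norm minus the Frobenius norm [12], the truncated nuclear norm [10] and the weighted nuclear norm [9]. To our knowledge, no exact condition was available for them.

The main contribution of this paper is the exact condition for all symmetric concave penalties (Theorem 2). The vector case is elementary. The matrix case rests on Theorem 1, which finds the smallest possible spectrum of a sum of two matrices. Theorem 3 gives closed forms. Its vector case with $\alpha=1$ characterizes the same property as [3], and we claim no priority for that case. Theorem 4 extends [16] to noisy data and to matrices. Theorem 5 bounds the gain of homogeneous penalties that are smooth at 1-sparse signals, and Theorem 6 identifies the sharp restricted isometry threshold for $\ell_1-\ell_2$.

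Section 2 collects definitions and lemmas, Section 3 contains the results, and Section 4 concludes.

**Notations:** Lower-case letters denote spectra, so $x=\sigma(X)$ and $h=\sigma(H)$. We put $\|X\|_p=\|\sigma(X)\|_p$. The vector $h_{\max(s)}$ keeps the $s$ largest entries of $h$, and $h_{-\max(s)}=h-h_{\max(s)}$. We write
$$\Gamma(h)=\|h_{-\max(s)}\|_1-\|h_{\max(s)}\|_1,\qquad 
g(h)=\begin{cases}h_s&\text{in the vector case,}\\ h_s-h_{s+1}&\text{in the matrix case.}\end{cases}$$
Short vectors are padded with zeros to length $n$. We assume $2\le 2s\le n$. If $2s>n$, only injective maps distinguish all $s$-sparse signals.

## 2 Preliminary

**Definition 1** *A concave penalty is a concave function $R:[0,\infty)^n\to[0,\infty)$ that is invariant under permutations of the coordinates.*

Examples are the separable penalties $\sum_i f(z_i)$ with $f\ge0$ concave, and

$$D_\alpha(z)=\|z\|_1-\alpha\|z\|_2\quad(0<\alpha\le1),\qquad W_\beta(z)=\sum_j\beta_jz_j^*\quad(0\le\beta_1\le\dots\le\beta_n),$$

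where $z^*$ is the nonincreasing rearrangement of $z$.

**Definition 2** *For $z\in[0,\infty)^n$ put $T_k(z)=\sum_{i>k}z_i^*$ and $N_z(\tau)=\#\{i:z_i>\tau\}$. Write $z\succeq z'$ if $T_k(z)\ge T_k(z')$ for all $k\ge0$. For $x,h\in[0,\infty)^n$ define $x\ominus h$ by*

$$(x\ominus h)_j=\big|\{\tau>0:\ |N_x(\tau)-N_h(\tau)|\ge j\}\big|,\qquad j=1,\dots,n,$$

*where the outer bars denote Lebesgue measure.*

For nonincreasing $x$ and $h$, counting level by level gives

$$T_k(x)=\int_0^\infty (N_x-k)_+\,d\tau,\qquad \|x-h\|_1=\int_0^\infty|N_x-N_h|\,d\tau, \tag{2}$$

$$T_k(x\ominus h)=\int_0^\infty\big(|N_x-N_h|-k\big)_+\,d\tau. \tag{3}$$

In particular, $x\ominus h$ depends continuously on $x$ and $h$.

**Lemma 1 ([2])** *Let $X$ and $Y$ be matrices of the same size.*

1. *(Weyl) If $\operatorname{rank}(X-Y)\le k$, then $\sigma_{i+k}(X)\le\sigma_i(Y)$ and $\sigma_{i+k}(Y)\le\sigma_i(X)$. Hence $|N_{\sigma(X)}-N_{\sigma(Y)}|\le k$.*
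2. *(Mirsky) $\|\sigma(X)-\sigma(Y)\|_1\le\|X-Y\|_1$.*

**Lemma 2** *If $R$ is a concave penalty and $z\succeq z'$, then $R(z)\ge R(z')$. This holds in particular if $z\ge z'$ coordinatewise.*

Proof: This is the standard majorization argument, also used in [16]. Since $R$ is concave and bounded below, it is nondecreasing in each coordinate. Add $T_0(z)-T_0(z')$ to a largest entry of $z'$ to obtain $z''$. Then $z''$ majorizes $z$, so $z$ is a convex combination of permutations of $z''$. Thus $R(z)\ge R(z'')\ge R(z')$. □

## 3 Main result

The first theorem determines the worst position of a matrix $X$ relative to a perturbation $H$. The answer does not depend on the penalty.

**Theorem 1** *Let $H$ be an $n\times n'$ matrix and let $x\in[0,\infty)^n$ be nonincreasing. Every $X$ with $\sigma(X)=x$ satisfies*
$$\sigma(X+H)\succeq x\ominus h,$$
*and some such $X$ satisfies $\sigma(X+H)=x\ominus h$. Hence, for every concave penalty,*
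$$\min_{\sigma(X)=x}R(X+H)=R(x\ominus h).$$

Proof: *The inequality.* Fix $k$ and let $z=\sigma(X+H)$. By the singular value decomposition, $X+H=Z_k+Z'$ with $\operatorname{rank}Z_k\le k$ and $\|Z'\|_1=T_k(z)$. Put $X'=X-Z_k$ and $x'=\sigma(X')$. Then $X'+H=Z'$, so Mirsky's inequality gives

$$T_k(z)\ge\|x'-h\|_1. \tag{4}$$

By Weyl's inequality, $|N_{x'}-N_h|\ge(|N_x-N_h|-k)_+$. Integrating and using (2) and (3) yields $T_k(z)\ge T_k(x\ominus h)$.

*Equality.* It suffices to construct one real $n\times n$ pair with spectra $x$ and $h$ whose sum has spectrum $x\ominus h$. We can then append zero columns and multiply by unitary matrices to turn the second matrix into $H$. By continuity and compactness, we may assume that the $2n$ numbers $x_i,h_i$ are positive and distinct.

As $\tau$ decreases from $\infty$ to $0$, the function $D=N_x-N_h$ starts and ends at $0$. It steps up by one at each $x_i$ and down by one at each $h_i$. The set $E_j=\{\tau:|D(\tau)|\ge j\}$ is a union of intervals with disjoint closures, and $D$ has constant sign on each of them. The steps at the two ends of an interval go in opposite directions. So one endpoint is an entry of $x$ and the other is an entry of $h$. Each of the $2n$ numbers is an endpoint of exactly one interval of exactly one $E_j$.

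Fix $j$ with $E_j\ne\emptyset$. Let its intervals have endpoints $p_l$ from $x$ and $q_l$ from $h$. Put
$$\lambda_l=\operatorname{sign}(p_l-q_l)\,p_l,\qquad \nu_l=\operatorname{sign}(p_l-q_l)\,q_l .$$
Then $\nu_l<\lambda_l$, and the intervals $[\nu_l,\lambda_l]$ are pairwise disjoint. We can therefore define a real vector $v$ by
$$v_l^2=(\lambda_l-\nu_l)\prod_{i\ne l}\frac{\nu_l-\lambda_i}{\nu_l-\nu_i}>0 .$$
The characteristic polynomial of $X_j=\operatorname{diag}(\nu)+vv^T$ is
$$\prod_i(t-\nu_i)-\sum_lv_l^2\prod_{i\ne l}(t-\nu_i).$$
It is monic and agrees with $\prod_i(t-\lambda_i)$ at every $\nu_l$, so the two polynomials are equal. Thus $X_j$ has singular values $p_l$, and $H_j=-\operatorname{diag}(\nu)$ has singular values $q_l$.

The sum $X_j+H_j=vv^T$ has rank one. Comparing traces shows that its nonzero singular value is $\sum_l(\lambda_l-\nu_l)=|E_j|=(x\ominus h)_j$. The direct sums of the $X_j$ and of the $H_j$ form the required pair. The last assertion follows from Lemma 2. □

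**Remark 1** Theorem 1 gives the sharp form of the concave Mirsky inequality [1, 5, 21]. If $f\ge0$ is continuous and concave with $f(0)=0$, then $f'$ is nonincreasing, and
$$\sum_i|f(x_i)-f(h_i)|=\sum_j\int_{E_j}f'\le\sum_jf\big((x\ominus h)_j\big)\le\sum_jf\big(\sigma_j(X+H)\big).$$
The least rank and the least absolute determinant of $X+H$ were determined in [15] and [11]. The blocks $X_j$ are the classical converse of rank-one interlacing. An analogous subtraction of Young diagrams by columns gives the extreme term of a skew Schur function; see [13].

We now turn to recovery. For $u\in[0,\infty)^s$ define

$$a(u)=(h_s+u_1,\ h_{s-1}+u_2,\ \dots,\ h_1+u_s),$$

$$b(u)=\begin{cases}(u_1,\dots,u_s,\ h_{s+1},\dots,h_n)&\text{in the vector case,}\\[2pt](h_{s+1}+u_1,\dots,h_{2s}+u_s,\ h_{2s+1},\dots,h_n)&\text{in the matrix case,}\end{cases}$$

and put $F_h(u)=R(b(u))-R(a(u))$.

**Theorem 2** *Let $R$ be a concave penalty. Model (1) recovers every $s$-sparse signal if and only if*

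$$F_h(u)>0\qquad\text{for all }H\in\ker A\setminus\{0\}\text{ and all }u\in[0,\infty)^s. \tag{5}$$

*More precisely, the following hold for every $H$.*

1. *For each $u$, some $s$-sparse $X$ satisfies $R(X+H)-R(X)=F_h(u)$. This part needs only the symmetry of $R$.*
2. *For each $s$-sparse $X$, some $u$ satisfies $R(X+H)-R(X)\ge F_h(u)$. In the matrix case $u$ can be taken nonincreasing.*

*In addition, model (1) recovers every matrix with prescribed singular values $x$ if and only if $R(x\ominus h)>R(x)$ for all $H\in\ker A\setminus\{0\}$.*

Proof: A signal $X$ is recovered exactly when $R(X+H)>R(X)$ for all $H\in\ker A\setminus\{0\}$. So (5) follows from parts 1 and 2, and the last assertion follows from Theorem 1.

*Vector case.* For part 1, support $X$ on the $s$ largest entries of $H$, with moduli $a(u)$ and with phases opposite to those of $H$. Then $X+H$ has moduli $b(u)$.

For part 2, let $i_1,\dots,i_s$ be distinct indices covering the support of $X$, ordered so that $|H_{i_j}|$ is nondecreasing. Put $u_j=|X_{i_j}+H_{i_j}|$. Since $|H_{i_j}|\le h_{s+1-j}$, we have $|X_{i_j}|\le a(u)_j$. The other $n-s$ entries of $H$, sorted by modulus, dominate $h_{s+1},\dots,h_n$. Lemma 2 gives $R(X)\le R(a(u))$ and $R(X+H)\ge R(b(u))$.

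*Matrix case, part 1.* In its singular bases, $H$ is a direct sum of the blocks $\operatorname{diag}(h_{s+1-j},h_{s+j})$, $1\le j\le s$, and a remaining diagonal block. For $p\ge q\ge 0$ and $t\ge0$, Definition 2 gives
$$(p+t,0)\ominus(p,q)=(q+t,0).$$
Apply Theorem 1 to the $j$th block with $t=u_j$, and let $X$ vanish on the remaining block. Up to order, $X$ has singular values $a(u)$ and $X+H$ has singular values $b(u)$.

*Matrix case, part 2.* Here $N_x\le s$. Put
$$u_j=\big|\{\tau>0:N_x(\tau)-N_h(\tau)\ge j\}\big| .$$
This sequence is nonincreasing and vanishes for $j>s$. If $N_h\ge s+j$, then $N_h-N_x\ge j$. Hence $(x\ominus h)_j\ge u_j+h_{s+j}$ for $j\le n-s$. So $x\ominus h\ge b(u)$ coordinatewise, and Theorem 1 gives $R(X+H)\ge R(b(u))$.

It remains to show that $a(u)\succeq x$. For $\tau>0$ let
$$I_\tau=\{j\le s:\ j\le N_x(\tau)-N_h(\tau)\}\ \cup\ \{j\le s:\ j>s-N_h(\tau)\}.$$
The two sets are disjoint and have $(N_x-N_h)_+$ and $\min(N_h,s)$ elements. Therefore $\#I_\tau\ge N_x(\tau)$. Also, $a(u)_j=u_j+h_{s+1-j}$ is the measure of $\{\tau:j\in I_\tau\}$. For any $J\subset\{1,\dots,s\}$ with $s-k$ elements, (2) gives
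$$\sum_{j\in J}a(u)_j=\int_0^\infty\#(J\cap I_\tau)\,d\tau\ge\int_0^\infty(N_x-k)_+\,d\tau=T_k(x).$$
Minimizing over $J$ gives $T_k(a(u))\ge T_k(x)$. By Lemma 2, $R(a(u))\ge R(X)$. □

For $R=\|\cdot\|_1$ we have $F_h\equiv\Gamma(h)$, and (5) is the usual null space property [6]. For a separable penalty, concavity gives $F_h(u)\ge F_h(0)$, and (5) is the known condition $R(h_{\max(s)})<R(h_{-\max(s)})$. For nonseparable penalties the point $u=0$ is not enough, as the next theorem shows.

**Theorem 3**

1. *The penalty $D_\alpha$ recovers every $s$-sparse signal if and only if every $H\in\ker A\setminus\{0\}$ satisfies*
$$D_\alpha(h_{\max(s)})<D_\alpha(h_{-\max(s)})\qquad\text{and}\qquad\Gamma(h)+\alpha g(h)\ge0. \tag{6}$$
*If the second inequality is also always strict, there are $C_1,C_2$, depending on $A,s,\alpha$, with the following property. For any $X$ with $\|y-AX\|_2\le\epsilon$, every minimizer $\overline X$ of (1) satisfies*
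$$\|\overline X-X\|_1\le C_1\epsilon+C_2\|x_{-\max(s)}\|_1 .$$

2. *In the matrix case, $W_\beta$ recovers every matrix of rank at most $s$ if and only if every $H\in\ker A\setminus\{0\}$ satisfies*
$$\sum_{j=1}^s\beta_jh_{s+1-j}<\sum_{j=1}^{n-s}\beta_jh_{s+j}. \tag{7}$$
*For the truncated nuclear norm $T_k$ with $k\le s$, this reads $h_1+\dots+h_{s-k}<h_{s+k+1}+\dots+h_n$.*

Proof: 1. Write $a=a(u)$, $b=b(u)$, $g=g(h)$ and
$$P=\|h_{\max(s)}\|_2,\qquad Q=\|h_{-\max(s)}\|_2,\qquad m=\min(P-Q,\,g).$$
Then $F_h(u)=\Gamma(h)+\alpha(\|a\|_2-\|b\|_2)$. In both cases, expanding the squares gives
$$\|a\|_2^2-\|b\|_2^2\ge P^2-Q^2+2g\|u\|_1 .$$
We also have $\|a\|_2\ge P$ and $\|b\|_2\le Q+\|u\|_1$. If $m\ge0$, these inequalities give
$$\|a\|_2^2-(\|b\|_2+m)^2\ge P^2-(Q+m)^2+2(g-m)\|u\|_1\ge0,$$
and the last inequality is strict when $P-Q>g$. If $m<0$, then $m=P-Q$ and
$$(\|a\|_2-m)^2-\|b\|_2^2\ge(P-m)^2-Q^2=0 .$$
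Hence $\|a\|_2-\|b\|_2\ge m$, strictly if $P-Q>g$.

The difference $\|a\|_2-\|b\|_2$ equals $P-Q$ at $u=0$, and it tends to $g$ along $u=te_1$ as $t\to\infty$. Therefore
$$\inf_uF_h(u)=\Delta(h):=\Gamma(h)+\alpha\min(P-Q,\,g).$$
The infimum is attained at $u=0$ if $P-Q\le g$, and is not attained otherwise. Thus (5) is equivalent to (6).

If both inequalities in (6) are strict, then $\Delta>0$ on $\ker A\setminus\{0\}$. As a function of $H$, $\Delta$ is homogeneous, and it is Lipschitz by Mirsky's inequality. Split $H$ into its components in $\ker A$ and $(\ker A)^\perp$. Compactness then gives $c,C>0$ such that
$$\Delta(h)\ge c\|H\|_1-C\|AH\|_2\qquad\text{for all }H.$$
The partial derivatives of $D_\alpha$ lie in $[0,1]$, so $D_\alpha$ is 1-Lipschitz for $\|\cdot\|_1$. Take $H=\overline X-X$ and apply Theorem 2 to a best $s$-sparse approximation of $X$. This gives
$$0\ge D_\alpha(X+H)-D_\alpha(X)\ge\Delta(h)-2\|x_{-\max(s)}\|_1 .$$
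Since $\|AH\|_2\le2\epsilon$, the error bound follows.

2. Let $u$ be nonincreasing. Then $b(u)$ is nonincreasing, so $W_\beta(b(u))=\sum_j\beta_jb(u)_j$. The rearrangement inequality gives $W_\beta(a(u))\le\sum_j\beta_ja(u)_j$, with equality when the gaps $u_j-u_{j+1}$ are large. So the minimum of $F_h$ over nonincreasing $u$ is attained, and it equals the right side of (7) minus the left side. Theorem 2 completes the proof. □

**Remark 2** Take $s=2$ and $\alpha=1$, and let $\ker A$ be spanned by one signal $H$.

- For $h=(5,2,2,2,2)$ we have $\Gamma=-1$, so the convex model fails. In the vector case $g=2$ and $P-Q>1.9$, so $\ell_1-\ell_2$ succeeds. In the matrix case $g=0$, so it fails. Thus the passage from vectors to matrices in [14] does not extend to nonseparable penalties.
- For $h=(6,4,2,2,2,2,1)$, the nuclear norm fails, while the nuclear norm minus the Frobenius norm succeeds.

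We next compare a general concave penalty with the convex model on noisy data. We use the strictness assumption of [16]:

$$R(z_1,\dots,z_{s+1})>R(z_1,\dots,z_s)\qquad\text{whenever }z_1,\dots,z_{s+1}>0. \tag{8}$$

It holds for $D_\alpha$, for $W_\beta$ with $\beta_{s+1}>0$, and for separable penalties with $f(t)>f(0)$ for all $t>0$. The following lemma is needed.

**Lemma 3** *For any signals $X,H$ and $0\le k\le s$, the spectrum $z=\sigma(X+H)$ satisfies*
$$T_k(z)-T_k(x)\ge\Gamma(h)-2T_s(x).$$

Proof: Regard vectors as diagonal matrices. By (4) and Weyl's inequality,
$$T_k(z)\ge\sum_{i\le s-k}(x_{i+k}-h_i)+\sum_{i>s+k}(h_i-x_{i-k})\ge T_k(x)-2T_s(x)+T_{s+k}(h)-\sum_{i\le s-k}h_i .$$
The last two terms together equal $\Gamma(h)+\sum_{j\le k}(h_{s+1-j}-h_{s+j})$, which is at least $\Gamma(h)$. □

**Theorem 4** *Suppose that $X$ and $\overline X$ are feasible for (1) and that $R(\overline X)\le R(X)$. Then $\Gamma(\sigma(\overline X-X))\le\gamma$ in each of the following cases.*

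1. *$R$ is a concave penalty satisfying (8), $X$ is $s$-sparse, and $\gamma=0$.*
2. *$X$ is arbitrary and $\gamma=(1+\kappa)\|x_{-\max(s)}\|_1$. Here either $R=D_\alpha$ and $\kappa=(1-\alpha/\sqrt{s+1})^{-1}$, or $R=W_\beta$ with $\beta_{s+1}>0$ and $\kappa=\beta_n/\beta_{s+1}$.*

*Consequently, let $0\le\rho<1$ and $\omega\ge0$. If*
$$\|h_{\max(s)}\|_1\le\rho\|h_{-\max(s)}\|_1+\omega\|AH\|_2\qquad\text{for all }H, \tag{9}$$
*then*
$$\|\overline X-X\|_1\le\frac{(1+\rho)\gamma+4\omega\epsilon}{1-\rho}.$$
*If $\|h_{\max(s)}\|_2\le\rho s^{-1/2}\|h_{-\max(s)}\|_1+\omega\|AH\|_2$ for all $H$, then*
$$\|\overline X-X\|_2\le\frac{\sqrt2}{1-\rho}\Big(\frac{\gamma}{\sqrt s}+2\omega\epsilon\Big).$$
*Condition (9) holds for some $\rho<1$ and $\omega$ whenever the convex model recovers every $s$-sparse signal.*

Proof: Put $H=\overline X-X$ and $z=\sigma(\overline X)$.

In case 1, suppose that $\eta=\Gamma(h)/(s+1)$ is positive. Lemma 3 gives $z\succeq(x_1+\eta,\dots,x_s+\eta,\eta)$. By Lemma 2 and (8), $R(z)>R(x)$, a contradiction.

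In case 2, take $w=\beta$ for $W_\beta$. For $D_\alpha$ take $w_j=1-\alpha z_j/\|z\|_2$, or $w_j=1$ if $z=0$. Then $w$ is nonnegative and nondecreasing, with $0<w_n\le\kappa w_{s+1}$. Moreover, $R(z)=\langle w,z\rangle$ and $R(x)\le\langle w,x\rangle$. Put $w_0=0$ and sum by parts. Use Lemma 3 for $k\le s$, and $T_k(x)\le T_s(x)$ for $k>s$. This gives
$$0\ge\langle w,z-x\rangle=\sum_{k=0}^{n-1}(w_{k+1}-w_k)\big(T_k(z)-T_k(x)\big)\ge w_{s+1}\big(\Gamma(h)-2T_s(x)\big)-(w_n-w_{s+1})T_s(x).$$
Hence $\Gamma(h)\le(1+\kappa)T_s(x)$.

The error bounds follow as for the convex model [6]. We have $\|AH\|_2\le2\epsilon$. Combining (9) with $\Gamma(h)\le\gamma$ gives $\|h_{-\max(s)}\|_1\le(\gamma+2\omega\epsilon)/(1-\rho)$. A second use of (9) gives the first bound.

For the second bound, put $P=\|h_{\max(s)}\|_2$ and $L=s^{-1/2}\|h_{-\max(s)}\|_1$. Then $L\le P+\gamma/\sqrt s$ and $P\le\rho L+2\omega\epsilon$. So both are at most $(\gamma/\sqrt s+2\omega\epsilon)/(1-\rho)$. Since $h_{s+1}\le P/\sqrt s$, we have $\|h\|_2^2\le P^2+PL$, and the bound follows.

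Finally, suppose that $\Gamma>0$ on $\ker A\setminus\{0\}$. By compactness, (9) holds on $\ker A$ for some $\rho<1$. Both $\|h_{\max(s)}\|_1$ and $\|h_{-\max(s)}\|_1$ are Lipschitz in $H$, and the distance from $H$ to $\ker A$ is at most a constant times $\|AH\|_2$. This gives (9) for all $H$. □

The next theorem goes in the opposite direction, and it does not require concavity.

**Theorem 5** *Let $s\ge2$, and let $R$ be symmetric and positively homogeneous of some degree $d$ on $[0,\infty)^n\setminus\{0\}$. Suppose that, for some $c_1\ge0$ and $c_2>0$,*
$$R(e_1+w)=R(e_1)+c_1w_1+c_2\sum_{i\ge2}w_i+o(\|w\|_1)\qquad(w\ge0,\ w\to0). \tag{10}$$
*If model (1) recovers every nonzero $s$-sparse signal, then*
$$\Gamma(h)+(1-c_1/c_2)\,g(h)\ge0\qquad\text{for all }H\in\ker A,$$
*and the convex model recovers every $(s-1)$-sparse signal.*

Proof: Let $H\in\ker A\setminus\{0\}$. By part 1 of Theorem 2, $F_h(te_1)>0$ for all $t>0$. Homogeneity and (10) give, in both cases,
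$$\lim_{t\to\infty}t^{1-d}F_h(te_1)=c_2\Gamma(h)+(c_2-c_1)g(h).$$
This proves the inequality. Since $0\le g(h)\le h_s$, it implies $\Gamma(h)\ge-h_s$. If $h_s=0$, then $\Gamma(h)=-\|h\|_1<0$, which is impossible. Therefore
$$\|h_{-\max(s-1)}\|_1-\|h_{\max(s-1)}\|_1=\Gamma(h)+2h_s>0,$$
which is the null space property of order $s-1$. □

**Remark 3** Theorem 5 applies to $\ell_1-\alpha\ell_q$ and $\ell_1/\ell_q$ for $q>1$ and $0<\alpha\le 1$, and to $\ell_1^2-\eta\ell_2^2$ for $0<\eta\le1$ [22].

Let $s_1(A)$ and $s_{1-2}(A)$ be the largest orders of uniform recovery, within our range $s\le n/2$, for the convex model and for $\ell_1-\ell_2$. Theorems 4 and 5 give
$$s_1(A)\le s_{1-2}(A)\le s_1(A)+1,$$
and Remark 2 shows that the upper value occurs in both cases.

Assumption (10) cannot be dropped. Let $2\le k<s$, and let the kernel be spanned by a matrix whose singular values are $s-k+1$ ones followed by $M$ copies of $\theta$. Choose $M\theta=s-k+1$ and $\theta<1/(2k-1)$. By (7), the penalty $T_k$ recovers every matrix of rank at most $s$. The nuclear norm already fails at rank $s-k+1$.

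Theorems 4 and 5 lead to the following statement about the usual sufficient conditions. Here $\delta_{ts}$ is the restricted isometry constant of $A$ on $\lceil ts\rceil$-sparse signals, and $\mu_1$ is the cumulative coherence.

**Theorem 6** *Let the signals be real and let $t\ge4/3$.*

1. *Suppose that $\delta_{ts}<\sqrt{(t-1)/t}$ or, in the vector case with unit columns, that $\mu_1(s-1)+\mu_1(s)<1$. Then (9) holds for some $\rho<1$ and $\omega$ depending on $A$ and $s$. In particular, every concave penalty satisfying (8) recovers all $s$-sparse signals, with an error $O(\epsilon)$ under noise.*
2. *For every $\delta>\sqrt{(t-1)/t}$ and all large $s$, there is a map $A$ with $\delta_{ts}<\delta$ for which no penalty in Theorem 5 recovers all nonzero $s$-sparse signals.*

Proof: 1. The convex model recovers every $s$-sparse signal under the first condition by Cai and Zhang [4], and under the second by Tropp [17]. Now apply Theorem 4.

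2. We adapt the example of [4]. Put $\theta=\sqrt{t/(t-1)}-1\in(0,1]$. Let $h$ consist of $s-1$ ones, $\lfloor(s-1)/\theta\rfloor$ copies of $\theta$, and enough zeros to make $n\ge\max(2s,\lceil ts\rceil)$. Let $H$ be this vector or the corresponding diagonal matrix. Define
$$r=\frac{\|h_{\max(\lceil ts\rceil)}\|_2^2}{\|h\|_2^2},\qquad \delta'=\frac r{2-r},\qquad AX=\sqrt{1+\delta'}\Big(X-\frac{\langle X,H\rangle}{\|H\|_2^2}H\Big).$$
Every $\lceil ts\rceil$-sparse $X$ satisfies $\langle X,H\rangle^2\le r\|X\|_2^2\|H\|_2^2$, by von Neumann's trace inequality in the matrix case. Since $(1+\delta')(1-r)=1-\delta'$, we get $\delta_{ts}\le\delta'$.

We have $(t-1)(\theta^2+2\theta)=1$. Hence, as $s\to\infty$,
$$\limsup r\le\frac{1+(t-1)\theta^2}{1+\theta}=2(t-1)\theta,\qquad \limsup\delta'\le\frac1{1+\theta}=\sqrt{\frac{t-1}t}.$$
Finally, $H\in\ker A$ violates the null space property of order $s-1$. The claim follows from Theorem 5. □

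## 4 Conclusion

Condition (5) characterizes uniform recovery for every symmetric concave penalty, for both sparse vectors and low-rank matrices. For $\ell_1-\ell_2$, it relaxes the convex null space inequality by at most the entry $h_s$ for vectors, and by at most the gap $h_s-h_{s+1}$ for matrices. The model therefore inherits every condition that guarantees uniform recovery by the convex model, and it gains at most one unit of sparsity or rank.

These results concern global minimizers and recovery of all signals in a class. They do not assert that the minimizer can be computed efficiently, and they do not limit the advantage of a nonconvex penalty on typical signals.
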